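# How Fast, Fair, and Efficient Can One Flow Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow in a congested network can be judged by its maximum latency, its average latency, and its unfairness. We ask which guarantees for these three objectives can be met by a single flow. For one source, one sink, and linear latencies, we find all of them; in particular, some flow is within a factor 1.194 of optimal for all three. For polynomial latencies in the same setting, we determine the trade-off to first order as the degree grows. The main tool is a bound that holds for all continuous nondecreasing latencies: in a network with one sink and any number of sources, and for every $u>1$, some flow of unfairness at most $u$ has maximum latency at most $u/(u-1)$ times the minimum. This factor is best possible, and no such factor exists with two sinks. We also settle a question left open by Correa, Schulz, and Stier-Moses. With one source, one sink, and concave latencies, some flow of minimum maximum latency is fair. If any nonconcave function is allowed along with the linear ones, all such flows can be arbitrarily unfair.

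*Key words and phrases.* Maximum Latency, Price of Fairness, Approximate Equilibria, Selfish Routing, Multicriteria Optimization.

## 1. Introduction

A planner who routes traffic wants the last user to arrive early, the average trip to be short, and users with the same origin and destination to be treated alike. Correa, Schulz, and Stier-Moses (2007) took one optimal flow for each of these goals and measured it against the other two. The planner, however, need not choose among those three flows. We ask what can be promised when every flow is available. Part of this question is how much the maximum latency must grow when unfairness is limited. Surprisingly, there is an answer that does not depend on how steep the latency functions are.

**The Model.** An instance consists of a directed graph $G=(N,A)$, a finite set $K$ of commodities, and a continuous nondecreasing latency function $\ell_a:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ for each arc $a$. Commodity $k$ sends $d_k>0$ units from $s_k$ to $t_k$ along the set $\mathcal P_k\neq\emptyset$ of simple $s_k$-$t_k$ paths. Let $d:=\sum_k d_k$. An instance has a *single sink* if all $t_k$ coincide, and it is an *$s$-$t$ instance* if $|K|=1$.

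A *flow* $f$ gives each path a value $f_P\ge0$ so that all demands are met. The path $P$ is *used* if $f_P>0$. The load of an arc is $f_a:=\sum_{P\ni a}f_P$, and the latency of a path is $\ell_P(f):=\sum_{a\in P}\ell_a(f_a)$. Let $L_k(f)$ be the largest latency of a used path in $\mathcal P_k$. The maximum and average latencies are
$$L(f):=\max_k L_k(f),\qquad C(f):=\frac1d\sum_{a\in A}f_a\ell_a(f_a).$$
Note that $C(f)\le L(f)$. Their minima, $L^*$ and $C^*$, are attained by *min-max flows* and *system optima*, respectively.

The *unfairness* $U(f)$ is the least $u\ge1$ such that $\ell_P(f)\le u\,\ell_Q(f)$ for all used paths $P,Q$ of the same commodity; it is $\infty$ if there is no such $u$. A flow is *fair* if $U(f)=1$. It is a *$u$-approximate equilibrium* if the same inequality also holds for unused $Q$. The case $u=1$ defines a *Nash equilibrium*. Nash equilibria exist, also when each commodity is restricted to a nonempty subset of its paths (Beckmann, McGuire, and Winsten 1956).

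For $\lambda,\mu,u\ge1$, we call $f$ a *$(\lambda,\mu,u)$-flow* if
$$L(f)\le\lambda L^*,\qquad C(f)\le\mu\, C^*,\qquad U(f)\le u .$$
Setting $\mu$ or $u$ to $\infty$ drops that condition. A triple is *guaranteed* for a class $\mathcal L$ of latency functions if every $s$-$t$ instance with latencies in $\mathcal L$ has such a flow.

A class is *standard* if it contains the constant functions and $x\ell(x)$ is convex and continuously differentiable for each of its members. An example is the class $\mathcal L_p$ of polynomials of degree at most $p$ with nonnegative coefficients. The members of $\mathcal L_1$ are called *linear*. For $c\ge1$, put
$$\alpha_c(\mathcal L):=\sup\left\{\frac{x\ell(x)}{y\ell(y)+c\,(x-y)\ell(x)}\;:\;\ell\in\mathcal L,\ 0\le y\le x,\ x\ell(x)>0\right\}.$$
Then $\alpha(\mathcal L):=\alpha_1(\mathcal L)$ is the familiar bound on the price of anarchy. Finally, for $1<u<\infty$ we write $\hat u:=u/(u-1)$.

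**Main Results.** In Section 3 we prove that every single-sink instance has a $u$-approximate equilibrium of maximum latency at most $\hat uL^*$. For example, unfairness 2 and twice the optimal maximum latency can always be had together. The factor $\hat u$ cannot be lowered, even for $s$-$t$ instances and even if only $U(f)\le u$ is required. Exact fairness is much more expensive: for $s$-$t$ instances over $\mathcal L_p$, its worst-case cost is a factor $(1+o(1))\,p/\ln p$.

Section 4 identifies when fairness is free. For $s$-$t$ instances over a class that contains the linear functions, a fair min-max flow always exists if all functions in the class are concave. Otherwise, the unfairness of the fairest min-max flow is unbounded.

Section 5 adds the average latency, with the results shown in Table 1. For linear latencies, the best common factor for the three objectives is $1.1939\ldots$, whereas the three classical flows give $4/3$.

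TABLE 1. Guaranteed triples $(\lambda,\mu,u)$ for $s$-$t$ instances.

| Latencies | Restriction | Guaranteed if and only if | Proof |
|---|---|---|---|
| arbitrary | $\mu=\infty$, $1<u<\infty$ | $1/\lambda+1/u\le1$ | Thm. 3.2, Prop. 3.3 |
| standard | $u=\infty$ | $\mu\ge\alpha_\lambda(\mathcal L)$ | Thm. 5.4 |
| standard, concave | none | $\mu\ge\alpha_{\min\{\lambda,u\}}(\mathcal L)$ | Thm. 5.4 |
| linear | none | $\mu\ge\frac{4}{c(4-c)}$, $c=\min\{\lambda,u,2\}$ | Cor. 5.5 |
| $\mathcal L_p$, $p\to\infty$ | fixed $1<u<\infty$, $\lambda\ge\hat u$ | $\mu\ge(1+o(1))\max\{\frac1u,\frac{\hat u}{\lambda}\}\frac{p}{\ln p}$ | Thm. 5.6 |

In Section 6 we show that every single-sink instance over a class with finite $\alpha(\mathcal L)$ has a flow within constant factors of optimal for all three objectives. We also show that the bound of Section 3 has no analogue for two sinks.

**Related Work.** A Nash equilibrium has average latency at most $\alpha(\mathcal L)C^*$ (Roughgarden and Tardos 2002; Roughgarden 2003; Correa, Schulz, and Stier-Moses 2004). In $s$-$t$ instances, its maximum latency is therefore at most $\alpha(\mathcal L)L^*$ (Weitz 2001). For arbitrary latencies, the ratio to $L^*$ grows with the size of the network (Roughgarden 2004; Lin et al. 2011).

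The closest work is that of Correa, Schulz, and Stier-Moses (2007). For linear latencies, they obtained the triples $(1,4/3,1)$ and $(2,1,2)$, which are the endpoints of the curve in Corollary 5.5. For degree $p\ge2$, they found min-max flows of unfairness close to $2^p$ and left open whether an upper bound exists. They also showed that, with several sources and one sink, the maximum latency of an equilibrium can be arbitrarily far from optimal even for linear latencies. Our lower bounds in Section 3 extend their two-stage examples.

The trade-off between unfairness and *average* latency has been studied by Jahn et al. (2005), Basu et al. (2017), Jalota et al. (2021), and Su et al. (2026), among others. For polynomials, the quantity $\alpha_c$ appears as the price of stability of approximate equilibria (Christodoulou, Koutsoupias, and Spirakis 2011) and as the efficiency of bounded tolls (Bonifaci, Salek, and Schäfer 2011). Lemma 5.1 is their argument, and we claim no novelty for it. Liu et al. (2020) reconciled maximum and average latency for general latency functions by discarding part of the demand; here all demand is routed. We borrow the term *price of fairness* from Bertsimas, Farias, and Trichakis (2011). We know of no earlier study of this price for the maximum latency with nonlinear latencies, or of the set of guaranteed triples.

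## 2. An Example

An *$n$-stage network* consists of $n$ pairs of parallel arcs in series and carries unit demand. Each pair has a top arc and a bottom arc. The *top path* uses only top arcs.

Take two stages, with latency $x^2$ on the top arcs and $1+3x^2$ on the bottom arcs. Given a flow, let $y$ be the larger of the two bottom loads. If $y=0$, the maximum latency is 2. If $y>0$, a used path through that bottom arc has latency at least
$$\min\{2,\;1+3y^2+(1-y)^2\}=\min\{2,\;\tfrac74+4(y-\tfrac14)^2\}.$$
A maximum latency below 2 thus requires $0<y<1/2$. In that case the top path is used, and it is strictly shorter than the other used paths. Hence every fair flow has maximum latency at least 2.

Table 2 lists flows that send $y$ units along each of the two mixed paths and the rest along the top path. Its first row shows that $L^*=7/4$, so exact fairness costs a factor $8/7$.

TABLE 2. Three flows in the two-stage network.

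| | maximum latency | average latency | unfairness |
|---|---|---|---|
| $y=1/4$ (min-max flow) | 1.75 | 1.4375 | 1.555… |
| $y=1/8$ | 1.8125 | 1.601… | 1.183… |
| $y=0$ (Nash equilibrium) | 2 | 2 | 1 |

The middle row arises from the min-max flow by moving some users to the shortest path. This slows down the luckiest users much more than the unluckiest ones. The next section turns this observation into a general method.

## 3. The Price of Fairness

Start with any flow $g$ and a threshold $m$. Each user follows the route prescribed by $g$ until the sink is within distance $m$, and then continues along a shortest path. The distances depend on the flow that results, so we need a fixed point.

**Lemma 3.1.** *Let $g$ be a flow in a single-sink instance, and let $m\ge0$. There is a flow $f$ such that, for every commodity $k$,*

*(a) $L_k(f)\le L_k(g)+m$, and*

*(b) either every path in $\mathcal P_k$ has latency at least $m$ under $f$, or commodity $k$ uses only shortest paths.*

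*Proof.* Let $t$ be the sink, and delete all nodes that cannot reach it. For a flow $f$, let $\pi_f(v)$ be the distance from $v$ to $t$ under the arc lengths $\ell_a(f_a)$. This is a continuous function of $f$.

Let $P\in\mathcal P_k$ be used by $g$. Call $Q\in\mathcal P_k$ an *$f$-shortcut* of $P$ if $Q$ has a node $v$ such that

1. $Q$ agrees with $P$ from $s_k$ to $v$, and $\pi_f(w)\ge m$ for all nodes $w$ before $v$;
2. $\pi_f(v)\le m$, and the part of $Q$ from $v$ to $t$ has latency $\pi_f(v)$.

We call the parts of $Q$ before and after $v$ its *prefix* and its *suffix*. Either may be empty.

A shortcut always exists. Let $v$ be the first node of $P$ with $\pi_f(v)\le m$, and continue from $v$ along a simple shortest path. All nodes of that path have distance at most $m$, so it avoids the earlier nodes of $P$. Moreover, for fixed $P$ and $Q$, the flows $f$ for which $Q$ is an $f$-shortcut of $P$ form a closed set, because there are finitely many choices of $v$ and each gives closed conditions.

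Let $\Gamma(f)$ be the set of flows obtained by distributing each amount $g_P$ among the $f$-shortcuts of $P$. This set is nonempty and convex. By the preceding paragraph, $\Gamma$ has a closed graph. The set of flows is compact and convex, so Kakutani's theorem (1941) yields a flow $f\in\Gamma(f)$. Fix a distribution that produces $f$, and fix a node $v$ for each pair $(P,Q)$ that occurs in it. Write $\pi=\pi_f$.

If $\pi(s_k)<m$, condition 1 forces $v=s_k$ for all pairs of commodity $k$. This proves (b).

For (a), call an arc $a=(w,w')$ *overloaded* if $f_a>g_a$. The prefixes together put at most $g_a$ on $a$. An overloaded arc therefore lies on some suffix, which implies
$$\pi(w)\le m\qquad\text{and}\qquad \ell_a(f_a)=\pi(w)-\pi(w').\tag{1}$$
Now consider a pair $(P,Q)$ and an arc $a=(w,w')$ of the prefix of $Q$. If $a$ is not overloaded, then $\ell_a(f_a)\le\ell_a(g_a)$. If it is overloaded, then (1) and condition 1 give $\pi(w)=m$, and there are two cases.

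- If $w'\ne v$, then $\pi(w')\ge m$, so $\ell_a(f_a)=0$.
- If $w'=v$, then $a$ and the suffix together have latency exactly $m$.

Thus $Q$ consists of arcs of $P$ that are no slower than under $g$, followed by a final segment of latency at most $m$. Hence $\ell_Q(f)\le\ell_P(g)+m$. ∎

**Theorem 3.2.** *For $1<u<\infty$, every single-sink instance has a $u$-approximate equilibrium $f$ with $L(f)\le\hat uL^*$. In particular, $U(f)\le u$.*

*Proof.* Apply Lemma 3.1 to a min-max flow with $m=L^*/(u-1)$. Then $L(f)\le L^*+m=\hat uL^*=um$. By (b), each commodity either uses only shortest paths or has no path shorter than $m$. ∎

The tight examples are $n$-stage networks. For a flow $f$, let $y_i$ be the load of the $i$th bottom arc, and let $T_i$ and $B_i$ be the latencies of the $i$th top and bottom arcs. The top path has latency $T:=\sum_iT_i$, and
$$C(f)=\sum_{i=1}^n\big((1-y_i)T_i+y_iB_i\big).\tag{2}$$
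If all $y_i<1/n$, then $\sum_i y_i<1$, so the top path is used. We denote by $g^\eta$ the flow that sends $\eta$ along the top path and $(1-\eta)/n$ along each of the $n$ paths with exactly one bottom arc.

The next result bounds even the average latency from below, which we will need in Section 5.

**Proposition 3.3.** *Fix $1<u<\infty$. There are $s$-$t$ instances $I_p$ with latencies in $\mathcal L_p$ such that, as $p\to\infty$, we have $L^*\le1+o(1)$, while every flow $f$ with $U(f)\le u$ satisfies $L(f)\ge C(f)\ge\hat u-o(1)$.*

*Proof.* Set
$$n=\big\lceil p/\sqrt{\ln p}\,\big\rceil,\qquad \eta=(\ln p)^{-1/4},\qquad \xi=1-\frac{1-2\eta}{n},\qquad H=2\hat u.$$
For large $p$ we have $\eta<1/2$ and $1/2\le\xi\le1$. Let $I_p$ be the $n$-stage network with latency $(H/n)(x/\xi)^p$ on the top arcs and $1+nH(nx)^p$ on the bottom arcs.

Under $g^\eta$, each top arc has load $\xi-\eta/n$. Therefore
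$$L^*\le\Lambda_p:=1+nHe^{-\eta p}+He^{-\eta p/n}.$$
Since $\eta p/n\to\infty$ and $ne^{-\eta p}\to0$, we have $\Lambda_p\to1$.

Now let $U(f)\le u$, and put $Y=\sum_iy_i$. We use (2) in each of three cases.

- If some $y_i\ge1/n$, then $C(f)\ge y_iB_i\ge H\ge\hat u$.
- If $Y\le1-2\eta$, the mean load of the top arcs is at least $\xi$. Convexity of $x^{p+1}$ gives $C(f)\ge H\xi\ge\hat u$.
- Otherwise the top path is used, so $T\ge L(f)/u\ge C(f)/u$. Hence
$$C(f)\ge\Big(1-\frac1n\Big)T+Y\ge\Big(1-\frac1n\Big)\frac{C(f)}u+1-2\eta .$$

In the last case, $C(f)\ge(1-2\eta)\big/\big(1-\frac{1-1/n}{u}\big)$, and this bound tends to $\hat u$. ∎

To treat exact fairness, we first evaluate $\alpha_c(\mathcal L_p)$. Every $\ell\in\mathcal L_p$ satisfies $\ell(zx)\ge z^p\ell(x)$ for $0\le z\le1$, with equality for $x^p$. Consequently, for $1\le c\le p+1$,
$$\frac1{\alpha_c(\mathcal L_p)}=\min_{0\le z\le1}\big(z^{p+1}+c(1-z)\big)=c\left(1-\frac p{p+1}\Big(\frac c{p+1}\Big)^{1/p}\right),\tag{3}$$
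and $\alpha_c(\mathcal L_p)=1$ for $c\ge p+1$. For fixed $c$, this gives $\alpha_c(\mathcal L_p)=(1+o(1))\,p/(c\ln p)$.

In the worst case, the best fair flow is asymptotically no better than a Nash equilibrium.

**Proposition 3.4.** *Over $s$-$t$ instances with latencies in $\mathcal L_p$, the worst-case ratio of $\min\{L(f):f\text{ is fair}\}$ to $L^*$ is $(1+o(1))\,p/\ln p$.*

*Proof.* A Nash equilibrium is fair and has maximum latency at most $\alpha(\mathcal L_p)L^*$. This gives the upper bound.

For the lower bound, let $n=\lfloor p/\ln p\rfloor$ and $\eta=2(\ln p)/p$. Take the $n$-stage network with top latency $x^p$ and bottom latency $1+n(nx)^p$. Then
$$L(g^\eta)\le1+ne^{-\eta p}+ne^{-(1-\eta)p/n}\le1+np^{-2}+np^{\eta-1}=1+o(1).$$
Let $f$ be fair. If some $y_i\ge1/n$, then $L(f)\ge n$. Otherwise the top path is used, so $C(f)=T$, and (2) gives $\sum_iy_i(B_i-T_i)=0$. But $B_i>1\ge T_i$ whenever $y_i>0$. Hence all $y_i$ vanish, and $L(f)=n$. ∎

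## 4. Fairness of Min-Max Flows

Correa, Schulz, and Stier-Moses (2007) used a linear program to find a fair min-max $s$-$t$ flow for linear latencies. We show that the property responsible for this is concavity. In fact, with concave latencies, any flow is the mean of a lottery over fair flows that increases no commodity's maximum latency in expectation.

**Theorem 4.1.** *Consider an instance with concave latencies and any number of commodities. Every flow $g$ is a convex combination $\sum_i\theta_if^i$ of fair flows such that $\sum_i\theta_iL_k(f^i)\le L_k(g)$ for all $k$. In particular, every $s$-$t$ instance with concave latencies has a fair min-max flow.*

*Proof.* We subtract equilibria from $g$ one at a time, as one subtracts paths in a flow decomposition. Start with $h^1=g$. Suppose that $h^i$ is a positive multiple of a flow, and let $S_i$ be its support. Let $f^i$ be a Nash equilibrium of the instance restricted to the paths in $S_i$; this flow is fair. Let $\theta_i>0$ be the largest number for which $h^{i+1}:=h^i-\theta_if^i$ is nonnegative.

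The vector $h^{i+1}$ is either zero or a positive multiple of a flow, and its support is strictly smaller than $S_i$. After some number $r$ of steps we therefore obtain $g=\sum_{i=1}^r\theta_if^i$ with $\sum_i\theta_i=1$.

Fix $k$, and choose a path $P\in S_r\cap\mathcal P_k$. It belongs to every $S_i$, so $L_k(f^i)\le\ell_P(f^i)$ for all $i$. By concavity,
$$\sum_i\theta_iL_k(f^i)\le\sum_i\theta_i\ell_P(f^i)\le\ell_P(g)\le L_k(g).$$
If $|K|=1$ and $g$ is a min-max flow, then some $f^i$ has $L(f^i)\le L^*$. ∎

A single nonconcave function destroys even approximate fairness.

**Theorem 4.2.** *Let $\varphi$ be a latency function that is not concave, and let $R\ge1$. There is an $s$-$t$ instance on four nodes, each of whose latencies is linear or equal to $\varphi$, in which every min-max flow has unfairness at least $R$.*

*Proof.* There is an interval $[x_1,x_2]$ in which $\varphi$ drops strictly below its chord. For every $\sigma$ close to the slope of this chord, the function $\psi(x):=\varphi(x)-\sigma x$ attains its minimum over $[x_1,x_2]$ only in the interior. If $\sigma<\sigma'$, every minimizer for $\sigma$ is at most every minimizer for $\sigma'$. The minimizer is therefore unique for all but countably many $\sigma$. Since the slope of the chord is nonnegative, we can fix $\sigma>0$ for which there is a unique minimizer $y$, and $x_1<y<x_2$.

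Put $M=2\varphi(2y)+1$, $r=RM$, and $\varepsilon=\min\{y,\,x_2-y\}$. Choose first $q$ and then $\delta>0$ so that
$$q\varepsilon>r+\varphi(y)+\sigma y,\qquad \delta\le\min\Big\{y-x_1,\ \frac y2,\ \frac1{2q}\Big\}.$$
We use the network of Braess (1968), with demand $d=2(y-\delta)\ge\varepsilon$. The arcs $(s,v)$ and $(w,t)$ have latency $\varphi(x)$. The arcs $(v,t)$ and $(s,w)$ have latency $\sigma x+r$. The arc $(v,w)$ has latency $qx$.

Send $2\delta$ along the zigzag path $s,v,w,t$ and $y-2\delta$ along each of the two outer paths. The outer paths then have latency
$$\Lambda:=r+\varphi(y)+\sigma(y-2\delta)=r+\sigma d+\psi(y).$$
The zigzag path has latency at most $M\le\Lambda$. So $L^*\le\Lambda$.

Now let $f$ be a min-max flow, and let $z$ be its flow on the zigzag path. Since $qz\le\Lambda<q\varepsilon$, we have $z<\varepsilon\le d$. It follows that $x:=(d+z)/2$ lies in $[x_1,x_2]$. One outer path carries at least $(d-z)/2=d-x>0$ units, so
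$$\Lambda\ge L(f)\ge\varphi(x)+\sigma(d-x)+r=r+\sigma d+\psi(x).$$
Uniqueness of the minimizer forces $x=y$, that is, $z=2\delta$. The zigzag path is thus used, and its latency is at most $2\varphi(d)+2q\delta\le M$. A used outer path has latency at least $r=RM$. ∎

Taking $\varphi(x)=x^2$ shows that the entry left open in Table 3 of Correa, Schulz, and Stier-Moses (2007) is $\infty$ for polynomials of every degree $p\ge2$.

## 5. Simultaneous Guarantees

We now bring in the average latency. The first lemma is essentially known (Christodoulou, Koutsoupias, and Spirakis 2011; Bonifaci, Salek, and Schäfer 2011). We include a proof for standard classes.

**Lemma 5.1.** *Let $\mathcal L$ be standard, and let $c\ge1$. Every instance with latencies in $\mathcal L$ has a flow $h$ with $U(h)\le c$ and $C(h)\le\alpha_c(\mathcal L)\,C^*$.*

*Proof.* Let $\ell_a^*$ be the derivative of $x\ell_a(x)$, and put $\tau_a=\min\{\ell_a^*,c\,\ell_a\}$. The function $\tau_a$ is continuous and nondecreasing, and $\ell_a\le\tau_a\le c\,\ell_a$. A Nash equilibrium $h$ for the latencies $\tau_a$ therefore has $U(h)\le c$. We claim that, for all $x,y\ge0$,
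$$\frac{x\ell_a(x)}{\alpha_c(\mathcal L)}\le y\ell_a(y)+(x-y)\tau_a(x).$$
If $y\le x$ and $\tau_a(x)=c\,\ell_a(x)$, this follows from the definition of $\alpha_c$. In all other cases $(x-y)\tau_a(x)\ge(x-y)\ell^*_a(x)$, and the right-hand side is at least $x\ell_a(x)$ by convexity.

Let $o$ be a system optimum, and sum the claim over all arcs with $x=h_a$ and $y=o_a$. The equilibrium condition gives $\sum_a(h_a-o_a)\tau_a(h_a)\le0$, which proves the lemma. ∎

The maximum latency of $h$ may be too large for our purposes. When this happens, however, a fast flow is automatically efficient.

**Lemma 5.2.** *Let $\mathcal L$ be standard, let $1\le\rho\le\lambda$ and $1\le u\le\infty$, and put $c=\min\{u,\lambda/\rho\}$. If an $s$-$t$ instance with latencies in $\mathcal L$ has a flow $g$ with $L(g)\le\rho L^*$ and $U(g)\le u$, then it has a $(\lambda,\alpha_c(\mathcal L),u)$-flow.*

*Proof.* Take $h$ from Lemma 5.1. There is only one commodity, so $L(h)\le c\,C(h)$. If $C(h)\le\rho L^*$, then $L(h)\le\lambda L^*$, and $h$ is the required flow. Otherwise
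$$C(g)\le L(g)\le\rho L^*<C(h)\le\alpha_c(\mathcal L)\,C^*,$$
and $g$ is the required flow. ∎

The usual two-arc network provides a lower bound.

**Lemma 5.3.** *If $(\lambda,\mu,u)$ is guaranteed for a standard class $\mathcal L$, then $\mu\ge\alpha_{\min\{\lambda,u\}}(\mathcal L)$.*

*Proof.* Let $c'>c:=\min\{\lambda,u\}$. Take $\ell\in\mathcal L$ and $0\le y\le x$ with $x\ell(x)>0$. Route $x$ units over two parallel arcs, one with latency function $\ell$ and one with constant latency $c'\ell(x)$.

Here $L^*\le\ell(x)$. A flow that uses both arcs has maximum latency above $cL^*$ and unfairness above $c$, so it is not a $(\lambda,\mu,u)$-flow. A flow that uses one arc has average latency at least $\ell(x)$. On the other hand, $xC^*\le y\ell(y)+c'(x-y)\ell(x)$. Let $c'$ decrease to $c$, and take the supremum over $\ell$, $x$, and $y$. ∎

**Theorem 5.4.** *Let $\mathcal L$ be standard.*

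*(a) The triple $(\lambda,\mu,\infty)$ is guaranteed if and only if $\mu\ge\alpha_\lambda(\mathcal L)$.*

*(b) If all functions in $\mathcal L$ are concave, then $(\lambda,\mu,u)$ is guaranteed if and only if $\mu\ge\alpha_{\min\{\lambda,u\}}(\mathcal L)$.*

*Proof.* Necessity is Lemma 5.3. For sufficiency, apply Lemma 5.2 with $\rho=1$ to a min-max flow. In case (b), Theorem 4.1 allows us to choose a fair one. ∎

Substituting $p=1$ in (3) gives the complete answer for linear latencies.

**Corollary 5.5.** *For linear latencies, $(\lambda,\mu,u)$ is guaranteed if and only if*
$$\mu\ge\frac4{c(4-c)},\qquad\text{where } c=\min\{\lambda,u,2\}.$$
*The least $\rho$ for which $(\rho,\rho,\rho)$ is guaranteed is the root $1.1939\ldots$ of $\rho^3-4\rho^2+4=0$.*

In the concave case, only the tighter of the two limits $\lambda$ and $u$ matters. For polynomials of high degree, the two limits interact.

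**Theorem 5.6.** *Fix $\lambda\ge1$ and $1<u<\infty$. If $\lambda<\hat u$, then $(\lambda,\infty,u)$ is not guaranteed for $\mathcal L_p$ when $p$ is large. If $\lambda\ge\hat u$, then the infimum $\mu_p$ of all $\mu$ for which $(\lambda,\mu,u)$ is guaranteed for $\mathcal L_p$ satisfies*
$$\mu_p=(1+o(1))\,\max\Big\{\frac1u,\ \frac{\hat u}{\lambda}\Big\}\,\frac p{\ln p}\qquad(p\to\infty).$$

*Proof.* The first statement follows from Proposition 3.3. Let $\lambda\ge\hat u$. Theorem 3.2 and Lemma 5.2 with $\rho=\hat u$ give $\mu_p\le\alpha_c(\mathcal L_p)$ for $c=\min\{u,\lambda/\hat u\}$. By (3), this is the claimed upper bound.

Lemma 5.3 gives $\mu_p\ge\alpha_u(\mathcal L_p)=(1+o(1))\,p/(u\ln p)$. For the other term, take the instance $I_p$ from Proposition 3.3, and add an arc from $s$ to $t$ with constant latency $\lambda\Lambda_p+1/p$. We still have $L^*\le\Lambda_p$, so no $(\lambda,\mu,u)$-flow uses the new arc. Every such flow therefore has average latency at least $\hat u-o(1)$.

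To bound $C^*$, send $\xi p^{-1/p}$ units along the top path, whose latency is then $H/p$. Send the rest along the new arc. This remainder is
$$1-\xi p^{-1/p}\le\frac1n+\frac{\ln p}p=(1+o(1))\frac{\ln p}p .$$
Hence $C^*\le(1+o(1))\,\lambda(\ln p)/p$, and $\mu_p\ge(1-o(1))\,(\hat u/\lambda)\,p/\ln p$. ∎

For example, consider the two requirements $L(f)\le2L^*$ and $U(f)\le2$. With either one alone, the guarantee for the average latency is asymptotically half the price of anarchy. Both can always be met together, but then the best guarantee is asymptotically the full price of anarchy.

## 6. Multiple Sources and Sinks

Networks with many sources and one sink model evacuation. In these networks a Nash equilibrium can be arbitrarily slow, even for linear latencies. Nevertheless, a flow that is good for all three objectives exists. We obtain it by combining Theorem 3.2 with the usual estimate for approximate equilibria (Roughgarden and Tardos 2002; Christodoulou, Koutsoupias, and Spirakis 2011).

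**Theorem 6.1.** *Let $\mathcal L$ be a class with $1\le\alpha:=\alpha(\mathcal L)<\infty$, and let $\lambda>\alpha$. Every single-sink instance with latencies in $\mathcal L$ has a $\big(\lambda,\frac{\alpha\lambda}{\lambda-\alpha},\frac{\lambda}{\lambda-1}\big)$-flow.*

*Proof.* Let $u=\lambda/(\lambda-1)$, so that $\hat u=\lambda$, and take $f$ from Theorem 3.2. Only $C(f)$ remains to be bounded. For all $\ell\in\mathcal L$ and $x,y\ge0$,
$$y\ell(x)\le y\ell(y)+(1-1/\alpha)\,x\ell(x).$$
This follows from the definition of $\alpha$ if $y\le x$, and from monotonicity otherwise. Let $o$ be a system optimum. Because $f$ is a $u$-approximate equilibrium,
$$\Big(1-\frac1\lambda\Big)C(f)=\frac{C(f)}u\le\frac1d\sum_ao_a\ell_a(f_a)\le C^*+\Big(1-\frac1\alpha\Big)C(f).$$
Thus $(1/\alpha-1/\lambda)\,C(f)\le C^*$. ∎

The choice $\lambda=2\alpha$ gives a $(2\alpha,2\alpha,2)$-flow. For linear latencies, it gives an $(8/3,8/3,8/5)$-flow. We do not claim that these constants are tight.

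The common sink cannot be dropped from Theorem 3.2.

**Proposition 6.2.** *For every $n\ge2$ there is an instance with two commodities and $L^*\le1$ in which, for every $1\le u<\infty$, each flow with $U(f)\le u$ has $L(f)\ge(n-1)/(2u)$.*

*Proof.* For $j=1,\dots,n$, let $e_j=(v_j,w_j)$ be an arc with latency $n\max\{0,x-2\}$. Add arcs $(s_1,v_j)$ and $(w_j,t_1)$ for all $j$, and arcs $(w_j,v_{j+1})$ for $j<n$, all with latency zero. Add a direct arc $(s_1,t_1)$ with latency $1+n\max\{0,x-2n\}$. Commodity 1 sends $3n$ units from $s_1$ to $t_1$. Commodity 2 sends one unit from $v_1$ to $w_n$, and its only path contains every $e_j$.

If commodity 1 sends one unit along each path $s_1,v_j,w_j,t_1$ and $2n$ units directly, the maximum latency is 1. So $L^*\le1$.

Let $U(f)\le u$. We may assume that $L(f)<n$. Then commodity 1 puts less than 2 on each $e_j$ and less than $2n+1$ on the direct arc. It must therefore use the direct arc, and it must send more than $n-1$ units along other paths. Each of those paths has latency at least $1/u$. Adding up the latency of this traffic gives
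$$\frac{n-1}u\le2\sum_j\ell_{e_j}(f_{e_j})=2L_2(f).\qquad∎$$

## 7. Conclusion

We have determined which guarantees for maximum latency, average latency, and unfairness are compatible in $s$-$t$ instances. The answer is exact for standard classes of concave latencies and asymptotically exact for polynomials of high degree. Table 3 isolates the cost of fairness for the maximum latency. Insisting on exact fairness can make a flow arbitrarily slow, and insisting on optimal speed can make it arbitrarily unfair. Relaxing both by a factor of 2 always suffices when there is a single sink.

TABLE 3. Worst-case ratio of the best maximum latency under a fairness requirement to $L^*$, for $s$-$t$ instances.

| Latencies | fair | unfairness at most $u$, for fixed $u>1$ |
|---|---|---|
| concave | 1 | 1 |
| $\mathcal L_p$, $p\to\infty$ | $(1+o(1))\,p/\ln p$ | $u/(u-1)-o(1)$ |
| arbitrary | $\infty$ | $u/(u-1)$ |

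Two questions remain. First, we do not know the exact set of guaranteed triples for a fixed degree $p\ge2$. For quadratic latencies, the price of exact fairness lies between $8/7$ and $\alpha(\mathcal L_2)\approx1.626$. Second, our results concern existence. We do not know whether the flow of Lemma 3.1 can be approximated in polynomial time from a given $g$.
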